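\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\BOS}{\texttt{BOS}}

\title{The Impossibility of Inverse Permutation Learning\\
with Limited Scratch Space, in Any Output Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse permutation learning, a decoder-only transformer reads a permutation and a permuted string of length $d$, and must recover the canonical string. Alur, Hays, Raghavan and Shah proved that the model cannot write this string to a block of its residual stream, and that $d$ scratch tokens remove the obstacle. We strengthen their impossibility theorem in two steps. First, for models of any depth and precision, we find the exact number of scratch tokens that each permutation requires. Second, and mainly, we drop the requirement that the string be written down at all. We give a function with a one-token answer that two single-head layers compute from the canonical string. For all but a $1/d$ fraction of permutations, an $L$-layer decoder with $s$ scratch tokens needs $(d/(s+1))^{1/L}/\mathrm{poly}(L,\log d)$ bits per token to do noticeably better than guessing on the permuted string. This holds even if the weights are chosen for the permutation and the scratch tokens are a chain of thought. A construction matches the bound up to $\mathrm{poly}(L,\log d)$ factors. Thus a small decoder of constant depth needs $d^{1-o(1)}$ scratch tokens to undo a typical permutation, however it represents the result.
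\end{abstract}

\section{Introduction}
\label{sec:intro}

Large language models are sensitive to the order of their inputs. Rearranging the premises of a deduction can lower accuracy sharply, although the problem is logically unchanged \citep{chen2024premise}. The order of the context, question and options in a multiple choice prompt matters as well \citep{ok2026}. One might hope that a model could learn to put its input into a convenient order and then reason as usual.

\citet{alur2025} identified an obstacle. They proved that a decoder-only, attention-only transformer of any depth, given a nontrivial permutation and a permuted string, cannot always write the canonical string to a block of its residual stream. The reason is that some symbol would have to be written before it is read. They also showed that appending one scratch token per symbol makes the task solvable.

Their theorem leaves two questions open. It gives no lower bound once a single scratch token is present. It also depends on the output format. A model could leave every symbol where it is and tag it with its canonical index, which takes one layer and no scratch tokens. If some such encoding served later layers as well as the canonical string, the impossibility would have no consequence for reasoning.

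\textbf{Inverse permutation learning in any format.} To cover all encodings at once, we ask only for the answer to a question about the canonical string $Y=(y_1,\dots,y_d)$. The question is the sum of its running products,
\[
F(Y)=y_1+y_1y_2+\dots+y_1y_2\cdots y_d \pmod q .
\]
For $q=3$ the symbols are $\pm1$. For example, $(+1,-1,-1,+1)$ has running products $(+1,-1,+1,+1)$, and $F=2$. In canonical order, one layer forms the running products and a second adds them. Any encoding that can stand in for the canonical string must therefore make $F$ easy. A lower bound for computing $F$ from the permuted string excludes every such encoding.

\textbf{Contributions.} In Section~\ref{sec:exact} we give the sharp form of the theorem of \citet{alur2025}. Writing the canonical string to a block takes exactly $\max_i(i-\pi(i))$ scratch tokens for the permutation $\pi$, at any depth of at least two. We also find the threshold when a row may hold several symbols, and the optimal squared error below the threshold.

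Section~\ref{sec:anyformat} contains our main result. For almost every permutation, a decoder with $L$ layers, $B$ bits per token and $s$ scratch tokens can noticeably beat guessing on $F$ only if
\[
s+1\;\ge\;\frac{d}{(C\,B\,L^2\log d)^L},
\]
where $C$ is an absolute constant and $q\ge\log_2 d+2$. For fixed $L$, the same holds on binary strings with $C$ depending on $L$. At polylogarithmic width, a shuffle thus raises the required depth from $2$ to $\Omega(\log d/\log\log d)$, unless the model has almost $d$ scratch tokens. The closest earlier lower bound we know is that of \citet{chen2024limits}. It has exponent $2^{-4L}$ in place of $1/L$, is a worst-case bound, and concerns a composition task that changes with $L$. Our function is the same for all depths and all permutations, and it is easy in canonical order. The whole cost is therefore due to the permutation.

In Section~\ref{sec:possible} we give matching constructions. With two more layers, blank scratch tokens attain the bound that we prove against an arbitrary chain of thought. For this task, that confirms a suggestion of \citet{alur2025}: intermediate tokens can help by supplying space, whatever they say.

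\textbf{Limitations.} The format-free bound concerns narrow models whose attention outputs are rounded. Some restriction on size is necessary, because one token of a model of width $d$ can gather the whole input. In particular, the model of \citet{alur2025}, which has width at least $d$, is covered by our first result only. The format-free bound also cannot hold for all nontrivial permutations, since those near the identity are harmless. Our constructions for $F$ use unrestricted token-wise maps. We have not optimized constants, and we do not study training.

\textbf{Organization.} Section~\ref{sec:results} states the results. Appendix~\ref{app:related} covers further related work and the origin of our techniques, and Appendix~\ref{app:proofs} contains the proofs.

\section{Statement of Technical Results}
\label{sec:results}

Let $\pi$ be a permutation of $[d]=\{1,\dots,d\}$, and let $P$ be the matrix whose $i$th row is $e_{\pi(i)}$. For $Y\in\R^{d\times d}$ put $Y_P=PY$, so that row $i$ of $Y_P$ is $Y_{\pi(i)}$. The input is $X=[P;Y_P;S]$, where $S$ consists of $s\ge0$ scratch rows. We call rows $d+1,\dots,2d$ the \emph{data rows}.

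\textbf{The disentangled transformer.} The model used by \citet{alur2025} is due to \citet{nichani2024}. It starts from $h^{(0)}=[X,I]$. A head with parameter $A$ maps $h$ to $\mathcal S(\mathrm{MASK}(hAh^\top))h$, where $\mathrm{MASK}$ sets the entries above the diagonal to $-\infty$ and $\mathcal S$ is the row-wise softmax. Each layer appends the outputs of its heads to $h$ as new columns. The resulting matrix is the \emph{residual stream}.

More generally, a \emph{causal model} is any map to a residual stream with finitely many columns in which row $t$ depends only on the first $t$ input rows. Its scratch rows may be fixed or generated by the model.

\subsection{The impossibility of writing the canonical string with too few scratch tokens.}
\label{sec:exact}

We allow more freedom in placing the output than a single block does.

\begin{definition}[Layout]
A \emph{$w$-layout} assigns to each $j\in[d]$ a row $t_j$ of the residual stream and $d$ consecutive columns, from which $Y_j$ is to be read. We require $t_1\le\dots\le t_d$, with no row used more than $w$ times. Define
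\[
\Delta_w(P)=\max_{i\in[d]}\Big(i-d+\Big\lfloor\frac{d-\pi(i)}{w}\Big\rfloor\Big).
\]
\end{definition}

Every $d\times d$ block is a $1$-layout, and $\Delta_1(P)=\max_i(i-\pi(i))$.

\begin{restatable}{theorem}{thmexact}\label{thm:exact}
Consider any causal model with $s$ scratch tokens, and let $w\ge1$.
\begin{enumerate}
\item[(a)] If $s<\Delta_w(P)$, there is a $Y\in[-1,1]^{d\times d}$ that the model does not output in any $w$-layout. Moreover, each fixed $w$-layout has an entry with error at least $1$ for some such $Y$.
\item[(b)] Let $P$ be uniformly random. Let the rows of $Y\in[-1,1]^{d\times d}$ be independent of each other and of $P$, with mean zero and $\E\|Y_j\|^2=\sigma^2$. Every $w$-layout, even one chosen as a function of $P$, has expected total squared error at least
\[
\frac{\sigma^2}{d}\sum_{j=1}^d\max\Big\{0,\Big\lfloor\frac{d-j}{w}\Big\rfloor-s\Big\}.
\]
\end{enumerate}
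\end{restatable}

Since $\Delta_1(P)\ge1$ for every $P\ne I$, the case $w=1$, $s=0$ of part (a) contains Theorem~1 of \citet{alur2025}. Theorem~\ref{thm:write} below shows that both parts are sharp. Handling all permutations therefore takes exactly $\lceil d/w\rceil-1$ scratch tokens.

Typical permutations are nearly as costly. For $s<d$, exactly $s!\,(s+1)^{d-s}$ permutations have $\Delta_1(P)\le s$. They form a fraction at most $\exp(-(d-s)(d-s-1)/2d)$ of all permutations, so $d-O(\sqrt d)$ scratch tokens are needed for any constant fraction.

\subsection{The impossibility of inverse permutation learning in any output format.}
\label{sec:anyformat}

From now on the symbols are discrete. Fix a prime $q$ with $3\le q\le d$ and let $G=\F_q\setminus\{0\}$. For $Y=(y_1,\dots,y_d)\in G^d$, define $F(Y)=\sum_{j=1}^d y_1\cdots y_j\in\F_q$. The \emph{permuted prompt} is
\[
\pi(1),\dots,\pi(d),\;y_{\pi(1)},\dots,y_{\pi(d)}.
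\]

\begin{definition}[Rounded decoder]
A \emph{rounded decoder} has $L$ layers, $m$ channels per layer and precision $p$. On tokens $x_1,x_2,\dots$, row $t$ starts in the state $h_t^{(0)}=(t,x_t)$. A channel consists of a real score function $\alpha$, a real value function $v$, and a partition of $\R$ into at most $2^p$ intervals. In layer $\ell$, writing $h_t=h_t^{(\ell-1)}$, the channel computes
\[
\frac{\sum_{t'\le t}e^{\alpha(h_t,h_{t'})}\,v(h_{t'})}{\sum_{t'\le t}e^{\alpha(h_t,h_{t'})}}
\]
exactly and returns the label of the interval containing it. Appending the $m$ labels to $h_t^{(\ell-1)}$ gives $h_t^{(\ell)}$. The \emph{size} of the decoder is $B=Lm(p+2\log_2 d)$.

After the prompt, the decoder appends $s$ scratch tokens, one at a time, from a vocabulary of at most $2^B$ tokens. Each scratch token, and finally the answer, is a function of the state $h^{(L)}$ of the current last row.
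\end{definition}

This is a disentangled transformer with rounded attention outputs. A head with $k$ value coordinates counts as $k$ channels. Scores and values are arbitrary functions of the states, so MLP blocks, normalization and positional encodings are all included, and the weights may be arbitrary reals. When $p\ge\log_2 d$, the size is within a factor $3$ of the number of bits that attention writes to a row. Blank padding and chain of thought are both special cases of the scratch tokens. Lower bounds extend to sampled tokens by fixing the random seed.

Our bound depends on the permutation through the area of the largest contiguous all-zero submatrix of $P$. Let
\[
\kappa(P)=1+\frac1d\max\big\{|I|\,|J| : I,J\subseteq[d]\text{ intervals with }\pi(I)\cap J=\emptyset\big\}.
\]

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Fix a permutation matrix $P$ and integers $L\ge1$, $s\ge0$, and put
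\[
B^*=\frac{\big(1-\frac1{q-1}\big)^L}{2^{14}L^2\,\kappa(P)}\Big(\frac d{s+1}\Big)^{1/L}.
\]
Consider an $L$-layer rounded decoder of size $B\le B^*$ with $s$ scratch tokens, which may depend on $P$. On the permuted prompt with $Y$ uniform in $G^d$,
\[
\Pr\big[\text{the answer equals }F(Y)\big]\le\frac1q+e^{-3(s+1)B^*}.
\]
\end{restatable}

The intuition is as follows. Cut the data rows into $L+1$ blocks of geometrically decreasing length. The rows after a block can receive far less information than the block contains. This lets us remove the last block from the problem at the price of one layer. When $\kappa(P)$ is small, every block is scattered throughout the canonical string, and what remains after the removal is again a weighted sum of running products. The model runs out of layers before we run out of blocks.

Almost all permutations have $\kappa(P)=O(\log d)$, which gives the bound announced in the introduction.

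\begin{restatable}{corollary}{corrandom}\label{cor:random}
There is an absolute constant $C$ such that the following holds for all but a $1/d$ fraction of permutations, simultaneously for all $L$ and $s$. If $q\ge\log_2d+2$, every $L$-layer rounded decoder with $s$ scratch tokens that computes $F$ from the permuted prompt with probability greater than $1/q+1/d$ has size
\[
B\ge\frac1{C\,L^2\log d}\Big(\frac d{s+1}\Big)^{1/L}.
\]
For any other $q$, including $q=3$, the same holds with $2^LC$ in place of $C$.
\end{restatable}

Two regimes are worth stating. If $L$ is constant and $B=d^{o(1)}$, then $s\ge d^{1-o(1)}$. If $q\ge\log_2 d+2$, the parameters $m$ and $p$ are polylogarithmic, and $s\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $L=\Omega(\log d/\log\log d)$. By contrast, two layers suffice in canonical order (Theorem~\ref{thm:upper}).

Theorem~\ref{thm:main} also bears on inversion itself. Suppose that $k$ layers leave the residual stream in some form from which $k'$ further layers can simulate any given two-layer, one-channel decoder on the canonical string. The combined model computes $F$, so it obeys the bound with $L=k+k'$. Nothing is assumed about the intermediate form.

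Some structured permutations, such as reversal, have large $\kappa(P)$. Many of them are just as hard to undo, as a different function shows.

\begin{restatable}{corollary}{correverse}\label{cor:reverse}
Let $r\ge q$ be a power of two, and suppose that $\pi(i)\le d-r$ for all $i>d-r$. There is a function $F_P:G^d\to\F_q$ with two properties. A three-layer, one-channel decoder with $p=O(\log d)$ and no scratch tokens computes it from the canonical string. On the permuted prompt, Theorem~\ref{thm:main} holds for $F_P$, with $d$ and $\kappa(P)$ replaced by $r$ and $9$ in $B^*$.
\end{restatable}

For reversal, and for rotation by $d/2$, one can take $r>d/4$.

\subsection{The possibility of inverse permutation learning at these thresholds.}
\label{sec:possible}

The first construction adapts the padding construction of \citet{alur2025}. As in theirs, the input begins with a \BOS{} row whose token and position embeddings are zero, and the output is obtained as the weights grow. We number this row $0$. It does not affect Theorem~\ref{thm:exact}.

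\begin{restatable}{theorem}{thmwrite}\label{thm:write}
For all $d,s,w$ there are a $w$-layout and a family of two-layer disentangled transformers, indexed by $\beta$, with the following properties. They have one head in the first layer, $w$ heads in the second, and $s$ zero scratch rows. For every $P$ with $\Delta_w(P)\le s$, the contents of the layout converge to $Y$ as $\beta\to\infty$, uniformly over $Y\in[-1,1]^{d\times d}$. In the setting of Theorem~\ref{thm:exact}(b), the expected error converges to the stated lower bound.
\end{restatable}

The second construction matches Corollary~\ref{cor:random}.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Rounded decoders with $p=O(\log d)$ and two-dimensional inner-product scores compute $F$ exactly in each of the following settings.
\begin{enumerate}
\item[(a)] On the canonical string $y_1,\dots,y_d$, with two layers, one channel and no scratch tokens.
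\item[(b)] On the permuted prompt, for any given $P$, $L\ge1$ and $0\le s<d$, with $L$ layers, $s$ generated scratch tokens and $m=\lceil(d/(s+1))^{1/L}\rceil$ channels.
\end{enumerate}
In (b), two more layers allow the scratch tokens to be blank, and one more layer makes the decoder independent of $P$.
\end{restatable}

For $q\ge\log_2d+2$ and almost every permutation, the least size is therefore $(d/(s+1))^{1/L}$, up to $\mathrm{poly}(L,\log d)$ factors. Taking $m=\lceil\log_2 d\rceil$ shows that the depth bound $\Omega(\log d/\log\log d)$ is tight as well.

\appendix

\section{Additional related work}
\label{app:related}

Theorem~\ref{thm:exact} refines the causality argument of \citet{alur2025}. The closest antecedent of Theorem~\ref{thm:main} is the work of \citet{chen2024limits}. They show that $L$-layer decoders cannot solve $L$-sequential function composition on $n$ tokens when the product of heads, head dimension and precision is at most $n^{2^{-4L}}$. They also show that an encoder with $O(\log L)$ layers can solve it. We take from them the idea of cutting the prompt into blocks of decreasing length and using the fact that early blocks cannot see later ones. In place of their indistinguishable decompositions we apply the Cauchy--Schwarz inequality repeatedly, as \citet{bns1992} did for multiparty communication. Splitting a softmax sum between two parts of the input goes back to the one-layer lower bounds of \citet{sanford2023} and \citet{peng2024}. Our computation of $F$ in canonical order is an instance of the automata shortcuts of \citet{liu2023}. The tree in Theorem~\ref{thm:upper}(b) resembles path copying in persistent data structures \citep{driscoll1989}.

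The cost of input order has been studied for other models. \citet{arora2024} treat recall in recurrent networks. \citet{amarilli2026} study the space needed to evaluate a word in a monoid when its letters arrive out of order. Those arguments concern a bounded memory, whereas a decoder may revisit every earlier token. Filler tokens are studied by \citet{pfau2024} and \citet{london2025}, and \citet{amiri2025} prove chain-of-thought lower bounds for hard attention.

\section{Proofs}
\label{app:proofs}

We first record a standard way of separating the two sides of a comparison. It is what allows us to handle exact softmax sums.

\begin{lemma}\label{lem:compare}
For integers $0\le a,b<2^D$, the indicator $\1[a<b]$ is a linear combination of products $f(b)g(a)$, where $f$ and $g$ take values in $[-1,1]$ and the absolute values of the coefficients sum to $D$.
\end{lemma}

\begin{proof}
Write $a$ and $b$ in binary, most significant bit first, and consider the first bit where they differ. This gives
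\[
\1[a<b]=\sum_{k=1}^D2^{-(k-1)}\sum_{\xi\in\{0,1\}^{k-1}}\Big(b_k(-1)^{\xi\cdot b_{<k}}\Big)\Big((1-a_k)(-1)^{\xi\cdot a_{<k}}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\thmexact*

\begin{proof}
In a $w$-layout, the $d-j+1$ indices $j,\dots,d$ use rows between $t_j$ and $2d+s$. Hence $d-j+1\le w(2d+s-t_j+1)$, which is equivalent to
\begin{equation}\label{eq:deadline}
t_j\le t_j^*:=2d+s-\Big\lfloor\frac{d-j}w\Big\rfloor .
\end{equation}
The vector $Y_j$ enters the input at row $d+\pi^{-1}(j)$. Call $j$ \emph{late} if $d+\pi^{-1}(j)>t_j^*$. A late index exists exactly when $s<\Delta_w(P)$. If $j$ is late, then by causality the rows up to $t_j^*$ do not depend on $Y_j$.

For (a), take a late $j$ and fix the other rows of $Y$. The rows up to $t_j^*$ are now fixed, and they contain finitely many vectors of $d$ consecutive entries. Any $Y_j$ different from all of these defeats every layout. A fixed layout reads the same vector whether $Y_j$ is all $+1$ or all $-1$, so it has error at least $1$ in one of the two cases.

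For (b), condition on $P$. The estimate of a late row $Y_j$ is independent of $Y_j$, so its expected squared error is at least $\sigma^2$. Since $\pi^{-1}(j)$ is uniform on $[d]$, the index $j$ is late with probability $\max\{0,\lfloor(d-j)/w\rfloor-s\}/d$. Summing over $j$ gives the bound.
\end{proof}

We also verify the count stated after the theorem. The condition $\Delta_1(P)\le s$ says that $\pi^{-1}(j)\le j+s$ for all $j$. Choose $\pi^{-1}(1),\pi^{-1}(2),\dots$ in turn. There are $s+1$ options for each of the first $d-s$ values, and $s!$ ways to finish. The resulting fraction is $\prod_{k=0}^{d-s-1}\big(1-\frac{k}{s+1+k}\big)\le\exp\big(-\sum_{k=0}^{d-s-1}k/d\big)$.

\subsection{Proof of Theorem \ref{thm:main}}

\thmmain*

The tokens describing $P$ are fixed, and we leave them implicit at the front of every string. The proof works with any fixed string in their place. It uses only two facts about $B$: that $B\ge Lm(p+2\log_2d)$, and that the scratch vocabulary has at most $2^B$ tokens. Since $1\le B\le B^*$, we have $d\ge2^{14}$. Expectations over strings are uniform.

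\paragraph{Removing one block and one layer.} For a string $x$, let $h^{(\ell)}(x)$ be the state of its last row after $\ell$ layers. We need a class of functions that can inspect several alternative continuations of the same string.

\begin{definition}
A function $\phi:G^n\to\mathbb C$ with $|\phi|\le1$ is a \emph{test of depth $\ell$ with $N$ rows} if $\phi(x)$ depends only on $(h^{(\ell)}(xz))_{z\in Z}$. Here $Z$ is a fixed set of at most $N$ nonempty token strings that is closed under taking nonempty prefixes.
\end{definition}

A test of depth $0$ is constant, because $h^{(0)}(xz)$ consists of a position and the last token of $z$. The product of two tests of depth $\ell$ is a test of depth $\ell$, whose set $Z$ is the union of theirs.

\begin{lemma}\label{lem:peel}
Let $1\le\ell\le L$ and $n'+n\le d$. Let $\phi$ be a test of depth $\ell$ with $N$ rows on $G^{n'}\times G^n$, and let $\chi$ be any complex function on this set. There are tests $\phi_{y,y'}$ on $G^{n'}$, indexed by $y,y'\in G^n$, of depth $\ell-1$ with $2(N+n)$ rows, such that
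\[
\big|\E_{x,y}\,\phi(x,y)\chi(x,y)\big|^2\le2^{2BN}\,\E_{y,y'}\Big|\E_x\,\phi_{y,y'}(x)\,\chi(x,y)\overline{\chi(x,y')}\Big|.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set of strings used by $\phi$. Let $Z_y$ consist of the nonempty prefixes of $y$ and the strings $yz$ with $z\in Z$. It is closed under nonempty prefixes and has at most $N+n$ elements. Call a real function $g(x,y)$ \emph{shallow} if, for each fixed $y$, it depends only on $(h^{(\ell-1)}(xz'))_{z'\in Z_y}$. Products of shallow functions are shallow. We first show that
\begin{equation}\label{eq:decomp}
\phi(x,y)=\sum_\nu c_\nu f_\nu(x)g_\nu(x,y),\qquad\sum_\nu|c_\nu|\le2^{BN},
\end{equation}
where $f_\nu$ and $g_\nu$ take values in $[-1,1]$ and each $g_\nu$ is shallow.

A \emph{record} specifies, for each $z\in Z$, candidates for the $\ell m$ labels in $h^{(\ell)}(xyz)$. There are at most $2^{\ell mpN}$ records. Exactly one is correct for each $(x,y)$, and it determines $\phi(x,y)$. So $\phi$ is a linear combination, with coefficients of modulus at most $1$, of the indicators that the individual records are correct.

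Fix a record. Let $\hat h_z$ be the state after $\ell-1$ layers that it proposes for the last row of $xyz$. This state does not depend on $(x,y)$. The record is correct if and only if the following two conditions hold.
\begin{enumerate}
\item[(i)] We have $h^{(\ell-1)}(xyz)=\hat h_z$ for all $z\in Z$.
\item[(ii)] For each $z\in Z$ and each channel of layer $\ell$, the softmax average over the rows of $xyz$, computed with $\hat h_z$ as the first argument of the score, lies in the interval named by the record.
\end{enumerate}
The indicator of (i) is shallow. Condition (ii) consists of at most $mN$ interval conditions. The indicator of an interval is the difference of the indicators of two sets, each of which is empty, all of $\R$, or of the form $(-\infty,\tau)$ or $(-\infty,\tau]$. The first two kinds give constants. The softmax denominator is positive, so the average is less than $\tau$ exactly when
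\[
\sum_{t'}e^{\alpha(\hat h_z,\,h^{(\ell-1)}_{t'})}\big(v(h^{(\ell-1)}_{t'})-\tau\big)<0 ,
\]
and likewise with $\le$. Write this sum as $U(x)+V(x,y)$, where $U$ collects the rows up to the end of $x$ and $V$ collects the remaining rows. By causality, $U$ depends only on $x$. The function $V$ is shallow.

As $(x,y)$ varies, $V$ takes fewer than $d^d$ values. List them in increasing order, starting from index $0$. Let $a(x,y)$ be the index of $V(x,y)$, and let $b(x)$ be the number of listed values that satisfy the inequality when added to $U(x)$. The inequality holds exactly when $a(x,y)<b(x)$, and $a$ is shallow. Apply Lemma~\ref{lem:compare} with $D=\lceil d\log_2d\rceil$. Each interval condition then has a decomposition of the form \eqref{eq:decomp} whose coefficients have absolute sum at most $2D\le d^2$. Multiply these decompositions, multiply by the indicator of (i), and sum over records. The absolute sum of all coefficients is at most $2^{\ell mpN}d^{2mN}\le2^{BN}$, which proves \eqref{eq:decomp}.

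It follows that some $g=g_\nu$ satisfies $|\E\,\phi\chi|\le2^{BN}\,\E_x|\E_y\,g(x,y)\chi(x,y)|$. By Cauchy--Schwarz,
\[
|\E\,\phi\chi|^2\le2^{2BN}\,\E_{y,y'}\E_x\,g(x,y)g(x,y')\,\chi(x,y)\overline{\chi(x,y')}.
\]
The function $\phi_{y,y'}(x)=g(x,y)g(x,y')$ is a test of depth $\ell-1$ with the set $Z_y\cup Z_{y'}$.
\end{proof}

\paragraph{The blocks.} Write $\kappa=\kappa(P)$ and set
\[
\eta=\frac1{q-1}\le\frac12,\qquad\lambda=(1-\eta)^L,\qquad\mu=\frac\lambda{128L^2\kappa},\qquad\rho=\Big(\frac d{s+1}\Big)^{1/L},\qquad R=\Big\lfloor\frac\rho6\Big\rfloor .
\]
Then $B^*=\mu\rho/128\ge1$, so $\rho\ge2^{14}$ and $R\ge\rho/8\ge4$. In particular,
\begin{equation}\label{eq:ratio}
\mu R\ge16B^*.
\end{equation}
Let $n_k=(s+1)R^k$ for $0\le k\le L$. Number the data rows $1,\dots,d$ in input order, and divide them from left to right into intervals $I_{L+1},I_L,\dots,I_1,I_0$. Here $I_0=\{d\}$, $|I_k|=n_k$ for $1\le k\le L$, and $I_{L+1}$ is the remainder. The number of rows outside $I_{L+1}$ is at most $\frac43n_L\le\frac43\cdot\frac d6\le\frac d4$.

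Let $A_k=\pi(I_k)$ be the set of canonical indices in block $k$, and define
\[
u_k(j)=\prod_{i\in A_k,\;i\le j}y_i,\qquad\text{so that}\qquad F(Y)=\sum_{j=1}^d\prod_{k=0}^{L+1}u_k(j).
\]
Cut $[d]$ immediately before each element of $A_k$. This produces an initial piece, possibly empty, on which $u_k=1$. It also produces one \emph{proper piece} starting at each element of $A_k$. The function $u_k$ is constant on each piece. Its values on the proper pieces are the running products of independent uniform elements of $G$, so they are themselves independent and uniform in $G$.

Let $W$ be the set of $j\in A_{L+1}$ such that $j=d$ or $j+1\in A_{L+1}$. Each index outside $A_{L+1}$ excludes at most two indices from $W$, so $|W|\ge d/2$. For $c\in\F_q^d$, let $\|c\|$ be the number of $j\in W$ with $c_j\ne0$. Define
\[
M_k=\Big(1-\eta-\frac1{4L}\Big)^k\,\frac d2\qquad(0\le k\le L).
\]
We have $1-\eta-\frac1{4L}\ge(1-\eta)(1-\frac1{2L})$ and $(1-\frac1{2L})^L\ge\frac12$. Hence $M_k\ge\lambda d/4$ for all $k$.

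The next lemma is the only place where the structure of the permutation is used.

\begin{lemma}\label{lem:survive}
Let $1\le k\le L$ and $\|c\|\ge M_{k-1}$. Let $u_k$ and $u_k'$ come from two independent uniform fillings of block $k$, and put $c_j'=c_j\,(u_k(j)-u_k'(j))$. Then $\Pr[\|c'\|<M_k]\le e^{-\mu n_k}$.
\end{lemma}

\begin{proof}
An interval disjoint from $A_k=\pi(I_k)$ has length at most $(\kappa-1)d/n_k$, by the definition of $\kappa$. So every piece has length at most $b:=\kappa d/n_k$. Put $M=\|c\|\ge\lambda d/4$ and $\gamma=1/(8L)$.

An index counted by $\|c\|$ is lost in $c'$ exactly when $u_k=u_k'$ on its piece. The initial piece loses at most $b$ indices. Also $b\le\gamma M$, because
\[
\frac b{\gamma M}\le\frac{32L\kappa}{\lambda n_k}\le\frac1{\mu n_k}\le1,
\]
where the last step uses \eqref{eq:ratio}.

Each proper piece is lost independently with probability $\eta$. Let $m_i\le b$ be the number of counted indices in the $i$th proper piece, so that $\sum_im_i\le M$ and $\sum_im_i^2\le bM$. Hoeffding's inequality \citep{hoeffding1963} says that a sum of independent variables with ranges $[0,m_i]$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_im_i^2)$. So the proper pieces lose more than $(\eta+\gamma)M$ indices with probability at most
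\[
\exp\Big(-\frac{2\gamma^2M}b\Big)\le\exp\Big(-\frac1{32L^2}\cdot\frac{\lambda n_k}{4\kappa}\Big)=e^{-\mu n_k}.
\]
Outside this event, $\|c'\|\ge(1-\eta-2\gamma)M\ge M_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\zeta$ be a primitive complex $q$th root of unity, and write $\psi(a)=\zeta^a$ for $a\in\F_q$. For $0\le k\le L$ and $c\in\F_q^d$, define
\[
\chi_{k,c}=\psi\Big(\sum_{j=1}^dc_j\prod_{i=k+1}^{L+1}u_i(j)\Big).
\]
This is a function of the symbols in $I_{L+1},\dots,I_{k+1}$, which form a prefix of the data. Let $\varepsilon_k$ be the supremum of $|\E\,\phi\chi_{k,c}|$ over all $c$ with $\|c\|\ge M_k$ and all tests $\phi$ on this prefix of depth $L-k$ with $4n_k$ rows. We prove by downward induction that $\varepsilon_k\le e^{-\mu n_k}$ for $1\le k\le L$, and that $\varepsilon_0\le e^{-\mu n_1/4}$.

For $k=L$ the test is constant. The expectation of $\chi_{L,c}$ factors over the pieces determined by $A_{L+1}$, and every factor has modulus at most $1$. Each $j\in W$ is a proper piece by itself. If $c_j\ne0$, its factor is $\E_{a\in G}\,\psi(c_ja)=-\eta$. Hence
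\[
\varepsilon_L\le2^{-\lambda d/4}\le e^{-\mu n_L},
\]
since $\mu n_L\le\lambda d/128$.

Now let $1\le k\le L$ and assume $\varepsilon_k\le e^{-\mu n_k}$. Take $\phi$ and $c$ as in the definition of $\varepsilon_{k-1}$. Apply Lemma~\ref{lem:peel}, with $y$ the contents of $I_k$ and $x$ the contents of the earlier blocks. The new tests have depth $L-k$ and $2(4n_{k-1}+n_k)\le4n_k$ rows. Moreover,
\[
\chi_{k-1,c}(x,y)\,\overline{\chi_{k-1,c}(x,y')}=\chi_{k,c'}(x),
\]
with $c'$ as in Lemma~\ref{lem:survive}. The inner expectation in Lemma~\ref{lem:peel} has modulus at most $\varepsilon_k$ when $\|c'\|\ge M_k$, and at most $1$ otherwise. Therefore
\[
\varepsilon_{k-1}^2\le2^{8Bn_{k-1}}\big(\varepsilon_k+e^{-\mu n_k}\big)\le2^{9B^*n_{k-1}}e^{-\mu n_k}\le e^{-\mu n_k/2}.
\]
The last step uses $\mu n_k\ge16B^*n_{k-1}$, from \eqref{eq:ratio}. So $\varepsilon_{k-1}\le e^{-\mu n_k/4}\le e^{-\mu n_{k-1}}$, which completes the induction. In particular, $\varepsilon_0\le e^{-4(s+1)B^*}$.

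It remains to account for the scratch tokens. Condition on the last data symbol $y^*$, and let $x$ denote the other data symbols in input order. For $\xi\in G$ we have $\psi(\xi F)=\chi_{0,c}$ with $c_j=\xi u_0(j)\ne0$. Thus $\|c\|=|W|\ge M_0$.

For a string $z$ of $s$ scratch tokens, let $\phi_z(x)$ equal $\psi(-\xi\cdot\text{answer})$ if the decoder generates $z$, and $0$ otherwise. The decoder generates $z$ exactly when, for each $i<s$, the state $h^{(L)}(xy^*z_1\cdots z_i)$ prescribes $z_{i+1}$. In that case the answer is determined by $h^{(L)}(xy^*z)$. So $\phi_z$ is a test of depth $L$ whose $s+1=n_0$ rows are the nonempty prefixes of $y^*z$. Summing over the at most $2^{Bs}$ strings $z$ gives
\[
\big|\E\,\psi\big(\xi(F-\text{answer})\big)\big|\le2^{Bs}\varepsilon_0\le e^{-3(s+1)B^*}.
\]
Average over $y^*$. The theorem now follows from the identity $\1[a=0]=\frac1q\sum_{\xi\in\F_q}\psi(\xi a)$.
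\end{proof}

\subsection{Proof of Theorem \ref{thm:write}}

\thmwrite*

\begin{proof}
Positions are one-hot, so a head can use any score of the form $\beta\,\theta_{t,t'}$ with fixed numbers $\theta_{t,t'}$ for $t,t'\ge1$. It can also add $\beta$ times a coordinate of row $t'$ that is selected by $t$. The \BOS{} row remains zero in every layer and always receives score $0$.

In the first layer, data row $d+i$ gives score $\beta$ to row $i$. Every other row $t\ge1$ gives score $\beta$ to row $1$. All remaining scores are $0$. Let $K_t\in\R^d$ be the token part of the output at row $t$. As $\beta\to\infty$, we have $K_{d+i}\to e_{\pi(i)}$, and $K_t\to e_{\pi(1)}$ for the other rows $t\ge1$.

In the second layer, assign the index $j$ to the row $t_j^*$ of \eqref{eq:deadline} and to head $(d-j)\bmod w$. Different indices receive different pairs, so this defines a $w$-layout. At that row, that head gives each row $t'\ge1$ the score
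\[
\beta\Big(K_{t'}(j)+\1[d<t'\le2d]-\tfrac32\Big).
\]
The expression in parentheses tends to $1/2$ at the row holding $Y_j$, and to at most $-1/2$ at every other row $t'\ge1$. If $j$ is not late, the row holding $Y_j$ is visible and the token part of the output tends to $Y_j$. If $j$ is late, attention concentrates on \BOS{} and the output tends to $0$. These limits are uniform over $Y\in[-1,1]^{d\times d}$.

When $\Delta_w(P)\le s$, no index is late. In the setting of Theorem~\ref{thm:exact}(b), each late index contributes $\sigma^2$ in the limit and the others contribute $0$. This is exactly the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\thmupper*

\begin{proof}
All sequences have length at most $3d$. Suppose that each state determines an integer key $k$, query $a$ and value $v$ in $[0,d^2]$. One channel with $p=O(\log d)$ can then perform either of two operations exactly.
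\begin{itemize}
\item \emph{Lookup} returns the value at the latest visible row whose key equals the query, when there is one. Use the score $\beta\,(t'-4d(k_{t'}-a_t)^2)$. The desired row wins by at least $\beta$, so for large $\beta$ rounding to the nearest integer returns its value. Dropping the term that depends only on $a_t$ leaves the inner product of $\beta(1,a_t)$ with $(t'-4dk_{t'}^2,\,8dk_{t'})$.
\item \emph{Sum} returns the sum of the visible values. Use score $0$ and round to the nearest multiple of $1/(12d)$. Multiplying by $t$ gives the sum with error at most $1/8$, which determines it.
\end{itemize}

For (a), the first layer sums the discrete logarithms of the symbols with respect to a generator of $G$. Row $j$ then knows $y_1\cdots y_j$. The second layer sums these products, viewed as integers, and the answer is the result modulo $q$.

For (b), define the \emph{summary} of an interval $J\subseteq[d]$ to be the pair $(a,b)$, where $a=\prod_{j\in J}y_j$ and $b$ is the sum of the running products within $J$. The empty interval has summary $(1,0)$. Consecutive intervals with summaries $(a,b)$ and $(a',b')$ have a union with summary $(aa',\,b+ab')$. A summary can be coded as an integer below $q^2\le d^2$.

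Let $J_{\ell,c}=\{j\in[d]:\lceil j/m^\ell\rceil=c\}$. For $\ell\ge1$, this interval is the union of its $m$ children $J_{\ell-1,\,m(c-1)+r}$ with $r\in[m]$. The \emph{owner} of a nonempty interval is the last data row whose canonical index lies in it. We maintain the invariant that, after $\ell<L$ layers, the owner of each nonempty $J_{\ell,c}$ knows its summary. This holds for $\ell=0$.

In layer $\ell$, data row $d+i$ has key $\lceil\pi(i)/m^{\ell-1}\rceil$. Its value is the summary it computed in the previous layer, or that of its own symbol if $\ell=1$. All other rows have key $0$. For $\ell<L$, each data row uses its $m$ channels to look up the children of the level-$\ell$ interval containing its index. It combines the results in order, ignoring empty children. If the row owns that interval, it can see the owner of every nonempty child, and each lookup returns that owner's value. So the invariant is maintained. Other rows may compute incorrect summaries, but these are never used by an owner.

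The intervals $J_{L,1},\dots,J_{L,s+1}$ cover $[d]$, because $(s+1)m^L\ge d$. In layer $L$, row $2d+c-1$ looks up the children of $J_{L,c}$, for $c=1,\dots,s+1$. It sees all the data rows, so it obtains the summary $(a_c,b_c)$ of that interval. Then
\[
F(Y)=\sum_{c=1}^{s+1}a_1\cdots a_{c-1}\,b_c .
\]
With generated tokens, row $2d+c-1$ combines $(a_c,b_c)$ with the summary of the first $c-1$ intervals. That summary is its own input token when $c>1$. The row emits the result as the next token, and the last row answers with the second component. The vocabulary has at most $q^2\le2^B$ tokens.

With blank tokens, two further Sum layers evaluate the displayed expression as in (a), with rows before $2d$ contributing the value $0$. Finally, the construction depends on $P$ only through data row $d+i$ knowing $\pi(i)$. An initial Lookup layer can fetch this from row $i$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:random} and \ref{cor:reverse}}

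\corrandom*

\begin{proof}
For fixed intervals $I,J$ and uniformly random $\pi$,
\[
\Pr[\pi(I)\cap J=\emptyset]\le(1-|J|/d)^{|I|}\le e^{-|I||J|/d}.
\]
There are at most $d^4$ pairs of intervals, so $\kappa(P)\le1+5\ln d$ with probability at least $1-1/d$. Fix such a $P$.

If $L>\log_2d$, then $(d/(s+1))^{1/L}\le2$ and the claim is trivial. Otherwise $(1-\frac1{q-1})^L$ is at least $(1-\frac1{L+1})^L\ge1/e$ when $q\ge\log_2d+2$, and it is at least $2^{-L}$ for every $q$. If $B\le B^*$, then $B^*\ge2\log_2d$, and Theorem~\ref{thm:main} bounds the success probability by $1/q+1/d$. A better decoder must therefore have $B>B^*$, which gives both bounds.
\end{proof}

\correverse*

\begin{proof}
Let $\omega$ be the permutation of $[r]$ that reverses the $\log_2r$ binary digits of $i-1$. A dyadic interval fixes the leading digits, so its image under $\omega$ fixes the trailing digits. Hence the image of a dyadic interval $I$ meets a dyadic interval $J$ whenever $|I||J|\ge r$. Every nonempty interval contains a dyadic interval of more than a quarter of its length. So an all-zero contiguous submatrix for $\omega$ has area less than $16\cdot r/2$, and $\omega$ has $\kappa\le9$.

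Define $z\in G^r$ by $z_{\omega(i)}=y_{\pi(d-r+i)}$, and let $F_P(Y)=\sum_{j=1}^rz_1\cdots z_j$. On the canonical string, all symbols of $z$ lie in the first $d-r$ rows. One Lookup layer brings $z_j$ to row $d-r+j$, and two Sum layers finish as in Theorem~\ref{thm:upper}(a).

On the permuted prompt, condition on all but the last $r$ data symbols. The prompt is then a fixed string followed by $z_{\omega(1)},\dots,z_{\omega(r)}$, with $z$ uniform in $G^r$. The proof of Theorem~\ref{thm:main} allows any fixed initial string, so it applies with $r$ and $\omega$ in place of $d$ and $\pi$. Averaging over the conditioning completes the proof.
\end{proof}

\end{document}
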